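\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\newcommand{\f}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\lf}{\underline f}
\newcommand{\uf}{\overline f}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\qed{\hfill$\square$\medskip}

\title{Controllability and arbitrarily fast stabilization of jump linear systems under non-Markovian switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

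\begin{document}
\maketitle

\begin{abstract}
We consider a linear differential equation whose coefficients switch among finitely many observed regimes, following a point process that need not be Markovian. For every $p>1$ we give finite linear-algebraic tests which are necessary and sufficient for approximate controllability in $L^p$ in every time, and for stabilization of the $p$-th moment at every exponential rate. The conditional densities of the holding times must satisfy two-sided bounds, which allow the usual semi-Markov models. Each transition enters the tests only through the type of its tail and the integer $\lfloor a/p\rfloor$, where $t^{a-1}$ is the order of its density at zero. For laws with no self-transitions and no faster than exponential tails, we deduce exactly when controllability of all the regimes guarantees stabilizability. In mean square, this last result has a counterpart for diffusions with multiplicative noise.
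\end{abstract}

\section{Introduction}

Our starting point is the deterministic system $\dot x=Ax+Bu$ in $\R^n$. By the theorems of Kalman and Wonham (see \cite{Wo}), three properties are equivalent: every state can be steered to every other one; the matrix $[B,AB,\dots,A^{n-1}B]$ has rank $n$; and feedback can produce any exponential rate of decay. Thus a rank computation decides whether the linear-quadratic problem on an infinite horizon has finite cost under every exponential weight.

Suppose now that the coefficients depend on an observed, piecewise constant random regime $I_t\in K=\{1,\dots,m\}$:
\begin{equation}\label{state}
\dot X_t=A_{I_t}X_t+B_{I_t}u_t,\qquad X_0=x\in\R^n,\quad u_t\in\R^k .
\end{equation}
When $I$ is a Markov chain, mean-square stabilizability is described by coupled Riccati equations \cite{JC}. Controllability of every pair $(A_i,B_i)$ then implies almost sure stabilizability, but not mean-square stabilizability \cite{FL}. The cause is the peaking phenomenon \cite{SK}: a state that is steered quickly to zero becomes large on the way, and the regime may change at that moment.

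Confortola, Fuhrman, Guatteri and Tessitore \cite{CFGT} removed the Markov assumption from the linear-quadratic problem on a finite horizon, and proposed the infinite horizon as a further problem. Existing work on an infinite horizon with general random coefficients takes stabilizability as a hypothesis \cite{GuM,LT}. The aim of this paper is to find the counterpart of the rank condition under non-Markovian switching.

Here is the result. Suppose that, given the past, the density of the time spent in regime $i$ before a transition to $j$ is comparable to $t^{a_{ij}-1}$ for small $t$. We allow $a_{ij}=\infty$, and refer to Hypothesis \ref{hyp} for the precise bounds. Fix $p>1$ and set
$$\kappa_{ij}=\lfloor a_{ij}/p\rfloor .$$
There is a largest family of subspaces $V_1,\dots,V_m$ of $\R^n$ such that every $y_0\in V_i$ begins a sequence satisfying
\begin{equation}\label{chain}
B_i'y_q=0,\qquad y_{q+1}-A_i'y_q\in\sum_{j:\ \kappa_{ij}\le q}V_j,\qquad q=0,1,2,\dots
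\end{equation}
It is found by finitely many rank computations. For a single regime, it is the orthogonal complement of the range of the Kalman matrix. We prove the following.
\begin{itemize}
\item The states that can be driven approximately to zero in $L^p$, from regime $i$ and in arbitrarily short time, form exactly the subspace $V_i^\perp$ (Theorem \ref{th:contr}).
\item If every transition has a long tail, meaning that its density is eventually bounded below by an exponential, then the $p$-th moment can be stabilized at every rate if and only if all $V_i$ vanish. If some tails are lighter than every exponential, the same statement holds after one more linear condition is added to \eqref{chain} (Theorem \ref{th:stab}).
\item Suppose that the tails are long and that there are no self-transitions. Then all systems whose regimes are controllable with index at most $r$ are stabilizable if and only if each cycle of the transition graph contains a transition with $a_{ij}\ge p(r-1)$ (Corollary \ref{cor:cycle}).
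\end{itemize}
The answer therefore changes only when some $a_{ij}$ crosses a multiple of $p$ or a tail changes type. Markov chains have $\kappa_{ij}=0$ and long tails, so for a given graph they are the least favourable case. In Example \ref{ex}, a planar system admits every mean-square rate under gamma holding times of shape $a$ if and only if $a\ge2$. Under Weibull holding times the condition is $a>1$.

The closest earlier work is on invariance criteria for approximate controllability. These were introduced for Brownian systems by Buckdahn, Quincampoix and Tessitore \cite{BQT}; see \cite{LW} for a recent classification. They were developed for Markov switching by Goreac and Martinez \cite{GM} and by Goreac, Grosu and Rotenstein \cite{GGR}. From these papers we take the idea of seeking the largest subspaces in which the dual equation can stay, and for $\kappa_{ij}=0$ condition \eqref{chain} is of their type. Our analysis of one holding time is a weighted version of singular linear-quadratic control \cite{HS,Wi}. For semi-Markov switching, stability is studied in \cite{OM}, and sufficient conditions for stabilization are given in \cite{HuS}. Stabilization of controllable regimes under a bound on the switching frequency is treated in \cite{CGLW}, and arbitrary almost sure rates for a class of randomly switched systems in \cite{CM}. We know of no earlier algebraic criterion in which the law of the holding times appears.

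The two tests concern equation \eqref{state}, which has no Brownian term. For switching diffusions, in mean square, they remain necessary, and Theorem \ref{th:diff} gives the analogue of the cycle condition. We do not obtain an exact test for an individual diffusion, and we leave this problem open.

\section{General framework and preliminaries}

The switching is a marked point process $(T_l,\xi_l)_{l\ge0}$ with finite times $0=T_0<T_1<\cdots$ and marks in $K$. We put $I_t=\xi_l$ on $[T_l,T_{l+1})$ and $\tau_l=T_{l+1}-T_l$, and we denote the natural filtration of the point process by $(\f_t)$. For each $i\in K$ we are given a probability $\P_i$ under which $\xi_0=i$; the subscript is usually omitted. Except in Proposition \ref{prop:sing}, we suppose that
$$\P(\tau_l\in dt,\ \xi_{l+1}=j\mid\f_{T_l})=f_l(t,j)\,dt,$$
and we write $S_l(t)=\P(\tau_l>t\mid\f_{T_l})$.

We use two standard properties of this filtration \cite{Ja}. On $(T_l,T_{l+1}]$, a predictable process equals $u^l(t-T_l)$ for an $\f_{T_l}\otimes\mathcal B(\R_+)$-measurable function $u^l$. On $\{T_l\le T<T_{l+1}\}$, an $\f_T$-measurable variable equals an $\f_{T_l}$-measurable one.

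We also need some geometric control theory, see \cite[Chapters 4, 5]{Wo} and \cite[Chapters 4, 8]{TSH}. A prime denotes transposition. Let $M$ be an $n\times n$ matrix and let $U,Y$ be subspaces of $\R^n$. We denote by $\Inv(M,U,Y)$ the largest subspace $H\subset Y$ with $MH\subset H+U$. An \emph{$(M,U,Y)$-trajectory} is an absolutely continuous function $z$ with values in $Y$ such that $\dot z-Mz\in U$ a.e.
\begin{itemize}
\item[(G1)] A vector $z_0$ lies in $\Inv(M,U,Y)$ if and only if it begins a sequence $z_0,\dots,z_n$ in $Y$ with $z_{q+1}-Mz_q\in U$. There is a matrix $F$ with range in $U$ such that $M+F$ leaves $\Inv(M,U,Y)$ invariant.
\item[(G2)] The largest controllability subspace contained in $Y$ is
$$R=\Inv(M,U,Y)\cap\Inv(M',Y^\perp,U^\perp)^\perp .$$
An $(M,U,Y)$-trajectory starting in $R$ stays in $R$. For each $s>0$, any $z_0\in R$ is joined to $0$ in time $s$ by such a trajectory with $|z|+|\dot z|\le C_s|z_0|$.
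\end{itemize}
These subspaces do not change when $M$ is replaced by $-M$. For regime $i$ we set
$$\Y_i(U)=\Inv(A_i',U,\ker B_i'),\qquad \X_i(U)=\Inv(A_i,\im B_i,U^\perp).$$

\section{Assumptions and statement of the problem}

The exponent $p\in(1,\infty)$ is fixed, and $p^*=p/(p-1)$. The following hypothesis is in force throughout, again except in Proposition \ref{prop:sing}.

\begin{hypothesis}\label{hyp}
For each $i\in K$ there are a set $J_i\subset K$, numbers $c>0$ and $0<\sigma_i<\bar\sigma_i$, and deterministic nonnegative integrable functions $\lf_{ij},\uf_{ij}$ on $(0,\infty)$ such that, for all $l$, a.s.\ on $\{\xi_l=i\}$,
$$\lf_{ij}\le f_l(\cdot,j)\le\uf_{ij}\quad(j\in J_i),\qquad f_l(\cdot,j)=0\quad(j\notin J_i).$$
For each $j\in J_i$ these envelopes have the following properties.
\begin{itemize}
\item[$(H_1)$] $\lf_{ij}\ge c$ on $[\sigma_i,\bar\sigma_i]$.
\item[$(H_2)$] Either there is $a_{ij}\in(0,\infty)$ such that $\lf_{ij}(t)\ge ct^{a_{ij}-1}$ on $(0,\sigma_i]$ and $\uf_{ij}(t)=O(t^{a_{ij}-1})$ as $t\to0$; or $\uf_{ij}(t)=O(t^N)$ as $t\to0$ for all $N$, and then we set $a_{ij}=\infty$.
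\item[$(H_3)$] Either $\lf_{ij}(t)\ge ce^{-t/c}$ on $[\sigma_i,\infty)$, and we call the transition \emph{long}; or $\int_0^\infty e^{Nt}\uf_{ij}(t)\,dt<\infty$ for all $N$, and we call it \emph{short}.
\end{itemize}
\end{hypothesis}

The \emph{transition graph} has the edges $i\to j$ with $j\in J_i$. We write $L_i\subset J_i$ for the long transitions from $i$, and $\kappa_{ij}=\lfloor a_{ij}/p\rfloor\in\{0,1,\dots,\infty\}$. In regime $i$, sums over $j$ are restricted to $J_i$. By $(H_1)$, on $\{\xi_l=i\}$ we have $S_l(t)\ge c(\bar\sigma_i-t\vee\sigma_i)$ for $t<\bar\sigma_i$. In particular $T_l\to\infty$ a.s.

\begin{remark}{\em
The hypothesis holds for semi-Markov processes whose holding times are exponential, gamma, Weibull, phase-type, lognormal or inverse Gaussian, in any combination. It also holds for every point process whose intensities along the edges stay between two positive constants, whatever their dependence on the past. In all these cases $\sigma_i$ can be taken as large as we wish.}
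\end{remark}

A control is a predictable process with $\E\int_0^T|u_t|^pdt<\infty$ for every $T$. For $\rho\ge0$ we consider the cost
$$\mathcal J_\rho(i,x,u)=\E_i\int_0^\infty e^{\rho t}\big(|X_t|^p+|u_t|^p\big)\,dt .$$
Differentiating $e^{\rho t}|X_t|^p$ and using Young's inequality gives
\begin{equation}\label{sup}
\E_i\sup_{t\ge0}e^{\rho t}|X_t|^p\le|x|^p+C_\rho\,\mathcal J_\rho(i,x,u).
\end{equation}

\begin{definition}
The system is \emph{stabilizable at rate $\rho$} if for all $i$ and $x$ there is a control with $\mathcal J_\rho(i,x,u)<\infty$. For $\rho=0$ we simply call it \emph{stabilizable}. The subspace of \emph{approximately null-controllable} states is
$$\mathcal N_i(T)=\{x:\ \inf_u\E_i|X_T|^p=0\}.$$
The system is \emph{approximately controllable in time $T$} if, for all $i$ and $x$, the attainable states $X_T$ are dense in $L^p(\f_T,\P_i;\R^n)$.
\end{definition}

We now define the subspaces that will characterize these properties. Let $V=(V_j)_{j\in K}$ be a family of subspaces of $\R^n$. Let $Z_i(V)$ be the set of vectors $y_0$ that begin an infinite sequence satisfying \eqref{chain}.

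Let $q_i$ be the largest finite $\kappa_{ij}$, or $0$ if there is none. The sum in \eqref{chain} is constant for $q\ge q_i$. Applying (G1) to $y_{q_i}$, we see that $y_0\in Z_i(V)$ as soon as \eqref{chain} holds for a finite sequence $y_0,\dots,y_{q_i+n}$. We also see that the infinite sequence can be chosen with at most geometric growth, by taking $y_{q+1}=(A_i'+F)y_q$ for $q\ge q_i$.

With $U=\sum_{j\in J_i}V_j$ and $U_L=\sum_{j\in L_i}V_j$, we set
$$D_i(V)=\begin{cases}\X_i(U)^\perp+\Y_i(U_L)&\text{if }L_i\ne\emptyset,\\ \X_i(U)^\perp&\text{if }L_i=\emptyset.\end{cases}$$
Both $Z_i$ and $D_i$ are increasing in $V$. Hence, starting from $V^0_i=\R^n$, each of the recursions
\begin{align}
V_i^{h+1}&=Z_i(V^h),\label{recc}\\
V_i^{h+1}&=Z_i(V^h)\cap D_i(V^h)\label{recs}
\end{align}
decreases to its largest fixed point in at most $nm$ steps. We denote the limit of \eqref{recc} by $V^c$ and that of \eqref{recs} by $V^s$. Since $Z_i(V)\subset\Y_i(U)$, we have $V^s=V^c$ when all transitions are long.

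\section{Solution of the control problems}

In the first two subsections we fix a regime $i$ and a family $V$, and we drop the index $i$. We let $\Pi_j$ be the orthogonal projection onto $V_j$. A \emph{pair} $(x,u)$ is a deterministic solution of $\dot x=Ax+Bu$.

\subsection{The dual equation}

The dual equation is
\begin{equation}\label{dual}
\dot\psi=-A'\psi-\sum_{j}w_j,\qquad B'\psi=0,\qquad w_j(t)\in V_j,
\end{equation}
with locally integrable $w_j$. For any solution and any pair,
\begin{equation}\label{pairing}
\ip{\psi(0)}{x(0)}=\ip{\psi(s)}{x(s)}+\sum_j\int_0^s\ip{w_j}{\Pi_jx}\,dt .
\end{equation}
By H\"older's inequality, the absolute value of the last term is at most
\begin{equation}\label{holder}
\theta(\rho)\Big(\sum_j\int_0^se^{\rho t}|\Pi_jx|^p\lf_j\,dt\Big)^{1/p},\qquad
\theta(\rho)^{p^*}=\sum_j\int|w_j|^{p^*}\big(e^{\rho t}\lf_j\big)^{-p^*/p}dt .
\end{equation}
The last integral is taken over the set where $w_j$ is defined and nonzero.

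\begin{proposition}\label{prop:dual}
\begin{enumerate}
\item If $y\in Z(V)$, then \eqref{dual} has a solution on $[0,\sigma]$ with $\psi(0)=y$ and $\theta(\rho)\to0$ as $\rho\to\infty$.
\item If $y\in Z(V)\cap D(V)$, there is such a solution on $[0,\infty)$ with $\psi$ of at most exponential growth. If $L=\emptyset$, it can be chosen to vanish from time $\hat\sigma=(\sigma+\bar\sigma)/2$ on.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.} \emph{First step.} Take a sequence \eqref{chain} with $y_0=y$ and geometric growth. Write $y_{q+1}=A'y_q+\sum_jv_{j,q}$, where $v_{j,q}\in V_j$ has geometric growth and vanishes for $q<\kappa_j$. The entire functions
$$\psi^0(t)=\sum_q\frac{(-t)^q}{q!}\,y_q,\qquad w_j(t)=\sum_q\frac{(-t)^q}{q!}\,v_{j,q}$$
solve \eqref{dual}. If $\kappa_j=\infty$, then $w_j=0$. Otherwise $w_j=O(t^{\kappa_j})$, so that on $(0,\sigma]$
$$|w_j|^{p^*}\lf_j^{-p^*/p}\le C\,t^{\,p^*(\kappa_j+1-a_j/p)-1}.$$
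This is integrable because $\kappa_j+1>a_j/p$. Dominated convergence proves the first assertion.

\emph{Second step.} Suppose also that $y\in D(V)$. Write $y=y^1+y^2$ with $y^1\in\X(U)^\perp$ and $y^2\in\Y(U_L)$, where $y^2=0$ if $L=\emptyset$. Both $y$ and $y^2$ lie in $\Y(U)$. Hence $y^1\in R:=\Y(U)\cap\X(U)^\perp$, which is the subspace in (G2) for the triple $(-A',U,\ker B')$.

By (G1), there is a solution $\psi^\infty$ of \eqref{dual} starting at $y^2$ whose inputs are linear functions of $\psi^\infty$ and vanish for $j\notin L$. It is zero if $L=\emptyset$. By (G2), the vector $\psi^0(\sigma)-\psi^\infty(\sigma)$ lies in $R$, and it is joined to $0$ on $[\sigma,\hat\sigma]$ by a solution $z$ of \eqref{dual} with bounded inputs. Let $\psi$ equal $\psi^0$ on $[0,\sigma]$, $\psi^\infty+z$ on $[\sigma,\hat\sigma]$, and $\psi^\infty$ afterwards.

The contribution of $[\sigma,\hat\sigma]$ to $\theta(\rho)$ is finite by $(H_1)$. That of $[\hat\sigma,\infty)$ is finite for large $\rho$, since only long transitions occur there. Dominated convergence again gives $\theta(\rho)\to0$.
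\qed

\subsection{Control during one holding time}

Next we show that these dual solutions are the only obstructions. The first result is the key step, and it explains the integers $\kappa_j$.

\begin{proposition}\label{prop:zero}
Let $x_0\perp Z(V)$ and $\delta,\varepsilon>0$. There is a bounded pair with $x(0)=x_0$, vanishing from time $\delta$ on, such that
$$\sum_j\int_0^\delta|\Pi_jx|^p\,\uf_j\,dt<\varepsilon .$$
\end{proposition}

\noindent\textbf{Proof.} \emph{First step.} Consider the affine set formed by the points
$$\big((\Pi_jx)_j,\ x(\delta)\big)\in\bigoplus_jL^p\big((0,\delta),\uf_j\,dt;V_j\big)\oplus\R^n,$$
where $x(0)=x_0$ and $u$ is bounded. We claim that its closure contains $0$. If not, the Hahn--Banach theorem gives $h_j\in L^{p^*}((0,\delta),\uf_j\,dt;V_j)$ and $\eta\in\R^n$ such that, with $w_j=h_j\uf_j\in L^1$,
$$\ip\eta{x(\delta)}+\sum_j\int_0^\delta\ip{w_j}x\,dt=1\qquad\text{for all bounded }u .$$
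Let $\dot\psi=-A'\psi-\sum_jw_j$ and $\psi(\delta)=\eta$. The left-hand side equals $\ip{\psi(0)}{x_0}+\int_0^\delta\ip{B'\psi}u\,dt$. Therefore $B'\psi=0$ and $\ip{\psi(0)}{x_0}=1$. We shall reach a contradiction by proving that $\psi(0)\in Z(V)$.

\emph{Second step.} Let $N=q_i+n$. Choose $\varphi\in C_c^\infty(1,2)$ with integral $1$. For small $s$, put $\varphi_s(t)=s^{-1}\varphi(t/s)$ and
$$y_q(s)=\int\varphi_s^{(q)}\psi\,dt,\qquad v_{j,q}(s)=\int\varphi_s^{(q)}w_j\,dt .$$
Integration by parts shows that these vectors solve the finite linear system
\begin{equation}\label{finite}
B'y_q=0\quad(q\le N),\qquad y_{q+1}=A'y_q+\sum_jv_{j,q},\quad v_{j,q}\in V_j\quad(q<N).
\end{equation}
As $s\to0$ we have $y_0(s)\to\psi(0)$. If $q<\kappa_j$, then $a_j\ge p(q+1)$, so $\uf_j(t)=O(t^{p(q+1)-1})$. Hence $\int|\varphi_s^{(q)}|^p\uf_j\,dt$ stays bounded, and
$$|v_{j,q}(s)|\le C\Big(\int_s^{2s}|h_j|^{p^*}\uf_j\,dt\Big)^{1/p^*}\longrightarrow0 .$$
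Project the solution space of \eqref{finite} onto the coordinates $y_0$ and $(v_{j,q})_{q<\kappa_j\wedge N}$. The image is a finite-dimensional subspace, hence closed, so it contains $(\psi(0),0)$. This means that $\psi(0)$ begins a sequence $y_0,\dots,y_N$ satisfying \eqref{chain}. Thus $\psi(0)\in Z(V)$, and the claim is proved.

\emph{Third step.} Let $H$ be the range of the Kalman matrix of $(A,B)$. The sequences $y_q=(A')^qy_0$ show that $H^\perp\subset Z(V)$. So $x_0\in H$, and $x(\delta)\in H$ for every control. We can therefore cancel $x(\delta)$ by adding a pair that starts at $0$ and has supremum norm at most $C_\delta|x(\delta)|$. Since the $\uf_j$ are integrable, the proposition follows from the claim.
\qed

Call a locally bounded pair on $[0,\infty)$ \emph{tame} if it has compact support, or if $L=\emptyset$ and it has at most exponential growth. For a tame pair and any $\rho$, the quantities
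\begin{equation}\label{tame}
\sum_j\int_0^\infty e^{\rho t}|x|^p\,\uf_j\,dt,\qquad \int_0^\infty e^{\rho t}(|x|^p+|u|^p)\,S_l(t)\,dt
\end{equation}
are bounded on $\{\xi_l=i\}$ by a deterministic constant independent of $l$. For the second one we use $S_l(t)\le\sum_j\int_t^\infty\uf_j$.

\begin{proposition}\label{prop:tame}
Let $x_0\perp Z(V)\cap D(V)$, $\rho\ge0$ and $\varepsilon>0$. There is a tame pair with $x(0)=x_0$ and
$$\Big(\sum_j\int_0^\infty e^{\rho t}|\Pi_jx|^p\,\uf_j\,dt\Big)^{1/p}<\varepsilon .$$
\end{proposition}

\noindent\textbf{Proof.} We have $(Z\cap D)^\perp=Z^\perp+D^\perp$. By superposition and Proposition \ref{prop:zero}, we may assume that $x_0\perp D(V)$. Then $x_0\in\X(U)$, so by (G1) a linear feedback keeps the state in $\X(U)\subset U^\perp$. The resulting pair satisfies $\Pi_jx=0$ for all $j$, and $|x|+|u|\le Ce^{bt}$ for some $b\ge0$. If $L=\emptyset$, this finishes the proof.

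If $L\ne\emptyset$, then
$$x_0\in\X(U)\cap\Y(U_L)^\perp\subset\X(U_L)\cap\Y(U_L)^\perp .$$
The last subspace is the one in (G2) for the triple $(A,\im B,U_L^\perp)$, so our trajectory stays in it. Follow the trajectory until time $s$, and then join $x(s)$ to $0$ in unit time inside $U_L^\perp$. The new pair has compact support. For long $j$ we have $\Pi_jx=0$. For short $j$, the function $\Pi_jx$ is supported in $[s,s+1]$ and bounded by $Ce^{bs}$. The sum to be estimated is at most $C\sum_{j\notin L}\int_s^\infty e^{(\rho+pb)t}\uf_j\,dt$, which tends to $0$ as $s\to\infty$.
\qed

\subsection{Synthesis of the controls and the two criteria}

We return to the switched system. Given a control, let $x^l$ be the trajectory of regime $\xi_l$ that starts at $X_{T_l}$ and is driven by $u^l$. It is $\f_{T_l}$-measurable, it is defined at least on $\{t:S_l(t)>0\}$, and $X_{T_l+t}=x^l(t)$ for $t\le\tau_l$. For any family of projections $\Pi_j$,
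\begin{equation}\label{step}
\E\big[e^{\rho\tau_l}|\Pi_{\xi_{l+1}}X_{T_{l+1}}|^p\,\big|\,\f_{T_l}\big]=\sum_j\int_0^\infty e^{\rho t}|\Pi_jx^l(t)|^pf_l(t,j)\,dt .
\end{equation}

\begin{theorem}\label{th:contr}
Assume Hypothesis \ref{hyp}.
\begin{enumerate}
\item We have $\mathcal N_i(T)\supset(V_i^c)^\perp$ for all $T>0$, with equality if $T\le\min_j\sigma_j$.
\item System \eqref{state} is approximately controllable in every time $T>0$ if and only if $V^c=0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} \emph{First step.} Let $V^h$ be given by \eqref{recc}, and let $M_A=\max_i|A_i|$. We prove the following by induction on $h$. For all $\delta,\varepsilon>0$ there is a bounded matrix-valued predictable function $G$ of the switching path, vanishing after time $\delta$, such that the control $u_t=G_tx$ gives
$$\|X_\delta\|_{L^p(\P_i)}\le\varepsilon|x|\qquad\text{for }x\perp V_i^h,$$
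under every law with the given envelopes. For $h=0$ there is nothing to prove.

Apply Proposition \ref{prop:zero}, with time $\delta/2$, to a basis of $(V_i^{h+1})^\perp=Z_i(V^h)^\perp$. Use the resulting linear control until $T_1$. If $T_1\ge\delta/2$, the state reaches zero, and we leave it there. For a prescribed $\varepsilon_1$ we can arrange that
$$\|\Pi^h_{\xi_1}X_{T_1}\|_{L^p}\le\varepsilon_1|x|,\qquad|X_{T_1}|\le M|x|,$$
where $\Pi^h_j$ projects onto $V^h_j$ and $M$ depends on $\varepsilon_1$.

If $T_1<\delta/2$, apply from time $T_1$ the rule of level $h$, with parameters $\delta/2$ and $\varepsilon_2$, to the vector $X_{T_1}-\Pi^h_{\xi_1}X_{T_1}$. This is legitimate because the conditional law of the shifted process has the same envelopes. By linearity,
$$\|X_\delta\|_{L^p}\le e^{M_A\delta}(\varepsilon_1+\varepsilon_2M)|x| .$$
Choosing first $\varepsilon_1$ and then $\varepsilon_2$ completes the induction, and proves the inclusion.

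\emph{Second step.} Let $T\le\min_j\sigma_j$, and let $\Pi_j$ project onto $V^c_j=Z_j(V^c)$. Apply Proposition \ref{prop:dual}(1) to an orthonormal basis of each $V^c_i$. By \eqref{pairing} and \eqref{holder}, for a sufficiently large $\rho$ every pair of regime $i$ satisfies
$$|\Pi_ix(0)|^p\le\sum_j\int_0^se^{\rho t}|\Pi_jx|^p\lf_{ij}\,dt+C|x(s)|^p,\qquad0\le s\le T .$$
We use this for $x=x^l$ and $s=T-T_l$ on $\{T_l\le T\}$. There $S_l(s)$ is bounded below by a positive constant. So the numbers $b_l=\E[e^{\rho T_l}|\Pi_{\xi_l}X_{T_l}|^p;\,T_l\le T]$ satisfy
$$b_l\le b_{l+1}+C'\,\E\big[|X_T|^p;\ T_l\le T<T_{l+1}\big].$$
Since $\E\sup_{t\le T}|X_t|^p<\infty$ and $T_l\to\infty$, we have $b_l\to0$. Summing gives $|\Pi_ix|^p\le C'\,\E_i|X_T|^p$, with $C'$ independent of the control. This proves the first assertion, and also the necessity in the second.

\emph{Third step.} Suppose that $V^c=0$. Let $\mathcal A$ be the closure in $L^p$ of the states attainable at time $T$ from $x=0$. Let $\Phi(t,s)$ be the transition matrix of \eqref{state} with $u=0$, and let $\chi$ be a bounded $\f_{T_l}$-measurable vector.

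On $\{T_l\le T-\delta\}$, apply from time $T_l$ the control that the first step assigns to the initial state $-\chi$, and use the zero control elsewhere. Letting $\varepsilon\to0$ and then $\delta\to0$, we obtain $1_{\{T_l<T\}}\Phi(T,T_l)\chi\in\mathcal A$. The same holds with $l+1$ and $1_{\{T_{l+1}<T\}}\Phi(T_{l+1},T_l)\chi$ in place of $l$ and $\chi$. Subtracting,
$$1_{\{T_l<T\le T_{l+1}\}}\,e^{A_{\xi_l}(T-T_l)}\chi\in\mathcal A .$$
Almost surely $T$ is not a jump time, so these variables span a dense subspace of $L^p(\f_T)$.
\qed

\begin{theorem}\label{th:stab}
Assume Hypothesis \ref{hyp}. The following are equivalent.
\begin{enumerate}
\item $V^s=0$.
\item System \eqref{state} is stabilizable at every rate.
\item For every $\rho\ge0$ there are a constant $C$ and deterministic locally bounded functions $G_i:[0,\infty)\to\R^{k\times n}$ such that the control
\begin{equation}\label{feedback}
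u_t=G_{\xi_l}(t-T_l)\,X_{T_l},\qquad T_l<t\le T_{l+1},
\end{equation}
satisfies $\mathcal J_\rho(i,x,u)\le C|x|^p$ and $\E_i|X_t|^p\le Ce^{-\rho t}|x|^p$ under every law with the given envelopes.
\end{enumerate}
Moreover, for all sufficiently large $\rho$, every control has $\mathcal J_\rho(i,x,u)=\infty$ unless $x\perp V^s_i$.
\end{theorem}

\noindent\textbf{Proof.} Clearly 3 implies 2.

\emph{First step: 1 implies 3.} Let $V^h$ be given by \eqref{recs}, with $V^d=0$, and let $\Pi_j^h$ project onto $V^h_j$. For each $i$ choose an orthonormal basis $\mathcal B_i$ of $\R^n$ such that each $e\in\mathcal B_i$ lies in $V_i^h\cap(V_i^{h+1})^\perp$ for some $h=h(e)<d$. We shall choose weights $0<\beta_0\le\dots\le\beta_{d-1}=1$ and use the norms
$$\|z\|_j=\sum_{e\in\mathcal B_j}\beta_{h(e)}|\ip ze| .$$
With $\beta_{-1}=0$, any such weights satisfy, for every $h$,
\begin{equation}\label{norm}
\|z\|_j\le n|\Pi_j^hz|+n\beta_{h-1}|z| .
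\end{equation}

We proceed downwards from $h=d-1$. Suppose that $\beta_h$ has been chosen. A vector $e\in\mathcal B_i$ with $h(e)=h$ is orthogonal to $Z_i(V^h)\cap D_i(V^h)$. By Proposition \ref{prop:tame} there is a tame pair $(x_{i,e},u_{i,e})$ of regime $i$, starting at $e$, with
$$n\Big(\sum_j\int_0^\infty e^{\rho t}|\Pi^h_jx_{i,e}|^p\,\uf_{ij}\,dt\Big)^{1/p}\le\frac{\beta_h}4 .$$
If $h\ge1$, we then use \eqref{tame} to choose $\beta_{h-1}\in(0,\beta_h]$ so small that, for all these finitely many pairs,
$$n\beta_{h-1}\Big(\sum_j\int_0^\infty e^{\rho t}|x_{i,e}|^p\,\uf_{ij}\,dt\Big)^{1/p}\le\frac{\beta_h}4 .$$
When all the choices have been made, \eqref{norm} gives
$$\Big(\sum_j\int_0^\infty e^{\rho t}\|x_{i,e}(t)\|_j^p\,\uf_{ij}(t)\,dt\Big)^{1/p}\le\frac{\beta_{h(e)}}2\qquad(e\in\mathcal B_i).$$

Define $G_i(t)e=u_{i,e}(t)$ for $e\in\mathcal B_i$. Under the control \eqref{feedback}, Minkowski's inequality yields
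$$\E\big[e^{\rho\tau_l}\|X_{T_{l+1}}\|_{\xi_{l+1}}^p\,\big|\,\f_{T_l}\big]\le2^{-p}\|X_{T_l}\|_{\xi_l}^p .$$
Hence $\E[e^{\rho T_l}|X_{T_l}|^p]\le C2^{-pl}|x|^p$. By \eqref{tame}, the cost incurred on $(T_l,T_{l+1}]$ is at most a constant times this quantity. Summing over $l$ and using \eqref{sup} proves 3.

\emph{Second step.} We prove the last assertion, which shows that 2 implies 1. Let $\Pi_j$ project onto $V_j^s=Z_j(V^s)\cap D_j(V^s)$. Take the solutions $\psi$ given by Proposition \ref{prop:dual}(2) for an orthonormal basis of each $V_j^s$. Suppose that $\mathcal J_\rho(i,x,u)<\infty$. Then, a.s.\ for every $l$,
\begin{equation}\label{fin}
\int_0^\infty e^{\rho t}\big(|x^l|^p+|u^l|^p\big)S_l(t)\,dt<\infty .
\end{equation}

We apply \eqref{pairing} to $x^l$, and remove the term $\ip{\psi(s)}{x^l(s)}$ as follows. If $L_{\xi_l}=\emptyset$, it vanishes at $s=\hat\sigma_{\xi_l}$, where $S_l(s)>0$. Otherwise $S_l(t)\ge c^2e^{-t/c}$ for large $t$, while $|\psi(t)|\le Ce^{bt}$. If $\rho\ge pb+1/c$, then \eqref{fin} shows that this term tends to $0$ along a sequence $s\to\infty$.

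Now take $\rho$ so large that the finitely many numbers $\theta(\rho)$ in \eqref{holder} are all at most $1/(2n)$. This requirement does not depend on the control. By \eqref{step},
$$|\Pi_{\xi_l}X_{T_l}|^p\le2^{-p}\,\E\big[e^{\rho\tau_l}|\Pi_{\xi_{l+1}}X_{T_{l+1}}|^p\,\big|\,\f_{T_l}\big].$$
Thus $\E_i[e^{\rho T_l}|X_{T_l}|^p]\ge2^{pl}|\Pi_ix|^p$ for all $l$. The left-hand side is bounded by \eqref{sup}, so $\Pi_ix=0$.
\qed

When all transitions are long, $V^s=V^c$. The two theorems then restore the classical equivalence between controllability, an algebraic condition, and stabilizability at every rate.

\begin{example}\label{ex}{\em
Let $p=2$, and let two regimes alternate with independent, identically distributed holding times. Take
$$A_1=A_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B_1=e_2,\qquad B_2=e_1 .$$
Both regimes are controllable. If $\kappa\ge1$, then \eqref{chain} forces $B_i'y_0=B_i'A_i'y_0=0$, so $V^c=V^s=0$. If $\kappa=0$, the sequences $(e_i,0,0,\dots)$ show that $V^c=(\R e_1,\R e_2)$. If in addition the tails are short, then $\X_1(\R e_2)=\R e_1$ and $\X_2(\R e_1)=\R e_2$, whence $V^s=0$.

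So under gamma holding times of shape $a$, both approximate controllability and stabilizability at every rate hold if and only if $a\ge2$. Under Weibull holding times of shape $a$, the first property holds if and only if $a\ge2$, and the second if and only if $a>1$.}
\end{example}

\section{When controllability of the regimes suffices}

\subsection{Sharp thresholds}

Recall that $(A,B)$ is controllable with index at most $r$ if $[B,AB,\dots,A^{r-1}B]$ has rank $n$.

\begin{corollary}\label{cor:cycle}
Assume Hypothesis \ref{hyp}, and let $r\ge2$.
\begin{enumerate}
\item Suppose that every cycle of the transition graph contains an edge with $a_{ij}\ge p(r-1)$. Then every system whose regimes are controllable with index at most $r$ is stabilizable at every rate.
\item Suppose that some cycle contains no such edge, that all transitions are long, and that $i\notin J_i$ for all $i$. Then there is a system with $n=r$, $k=1$ and controllable regimes which is not stabilizable.
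\end{enumerate}
\end{corollary}

\noindent\textbf{Proof.} The edges with $a_{ij}<p(r-1)$ are those with $\kappa_{ij}\le r-2$. In the first case they form an acyclic graph. If $V^s_j=0$ for all successors $j$ of $i$ in this graph, then \eqref{chain} gives $B_i'(A_i')^qy_0=0$ for $q\le r-1$, and so $V_i^s=0$. Induction from the sinks gives $V^s=0$, and Theorem \ref{th:stab} applies.

In the second case, take a simple cycle of such edges. Assign to its vertices pairwise linearly independent vectors $v_i\in\R^r$. For an edge $i\to j$ of the cycle, choose a basis $b_1,\dots,b_r$ with $b_1=v_i$ and $b_r=v_j$. Define a controllable pair by
$$A_i'b_q=b_{q+1},\quad B_i'b_q=0\quad(q<r),\qquad A_i'b_r=0,\quad B_i'b_r=1 .$$
Choose any controllable pairs for the other regimes. Let $V_i=\R v_i$ on the cycle and $V_i=0$ elsewhere. The sequence $(b_1,\dots,b_{r-1},0,0,\dots)$ satisfies \eqref{chain}. Hence $V_i\subset Z_i(V)$ for all $i$, and by monotonicity $V\subset V^c=V^s$. By Theorem \ref{th:stab}, the system is not stabilizable at some rate $\rho$. Replacing each $A_i$ by $A_i+(\rho/p)\Id$ gives the required example.
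\qed

For typical coefficients, the test reduces to an inequality between dimensions.

\begin{corollary}
Assume Hypothesis \ref{hyp} with $m\ge2$ and $J_i=K\setminus\{i\}$. Suppose that all transitions are long and have the same finite $\kappa_{ij}=\kappa$, and let $k\le n$. For Lebesgue almost all $(A_i,B_i)_{i\in K}$, the system is stabilizable at every rate if and only if
$$n<k\Big(\kappa+\frac m{m-1}\Big).$$
\end{corollary}

\noindent\textbf{Proof.} Let $H_i=\{y:B_i'(A_i')^qy=0\text{ for }q\le\kappa\}$. Then
$$Z_i(V)=\Big\{y\in H_i:\ (A_i')^\kappa y\in\Y_i\Big(\sum_{j\ne i}V_j\Big)\Big\},$$
so $V^s\subset H$. Generically $\dim H_i=\nu:=(n-k(\kappa+1))^+$. The $H_j$ can be moved independently by changes of coordinates, so $U_i=\sum_{j\ne i}H_j$ generically has dimension $\min(n,(m-1)\nu)$. It does not depend on $(A_i,B_i)$. The inequality in the statement says that $(m-1)\nu<k$.

If $(m-1)\nu\ge k$, then generically $U_i+\ker B_i'=\R^n$. Hence $\Y_i(U_i)=\ker B_i'$ and $V^s=H\ne0$.

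If $(m-1)\nu<k$, fix $U_i$, and fix $B_i$ of rank $k$. By (G1), $\Y_i(U_i)\ne0$ implies that, after complexification, $(A_i'-s)y\in U_i$ for some $s\in\mathbb C$ and some nonzero $y\in\ker B_i'$. The pairs $(\mathbb Cy,s)$ depend on $n-k$ parameters, and each imposes $n-\dim U_i>n-k$ independent affine conditions on $A_i$. So $A_i$ lies in a proper algebraic set. Thus, generically, $\Y_i(U_i)=0$ and $A_i$ is invertible, which gives $V^s=0$.
\qed

The bounds on densities in Hypothesis \ref{hyp} cannot be replaced by bounds on distribution functions. The framework of \cite{CFGT} allows singular continuous holding times. For these the threshold disappears, however much mass lies near zero.

\begin{proposition}\label{prop:sing}
In place of Hypothesis \ref{hyp}, suppose that the conditional laws of $\tau_l$ given $\f_{T_l}$ are all dominated by one finite measure $\mu$ on $(0,\infty)$. Suppose that $\mu$ is singular with respect to Lebesgue measure on some interval $(0,\delta)$. If all regimes are controllable, then \eqref{state} is stabilizable at every rate.
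\end{proposition}

\noindent\textbf{Proof.} Repeat the first step of the proof of Proposition \ref{prop:zero} in $L^p((0,\delta),\mu;\R^n)\oplus\R^n$, for an arbitrary $x_0$. A separating functional gives a right-continuous $\psi$ of bounded variation on $[0,\delta)$ with
$$d\psi=-A'\psi\,dt-h\,d\mu,\qquad B'\psi=0,\qquad\ip{\psi(0)}{x_0}=1 .$$
If $B'(A')^q\psi\equiv0$, the absolutely continuous part of its derivative vanishes, so $B'(A')^{q+1}\psi\equiv0$. Controllability gives $\psi=0$, a contradiction.

As in the third step of that proof, each basis vector therefore starts a bounded pair, vanishing from time $\delta$ on, with $\int|x|^pd\mu$ arbitrarily small. For any $\rho$, a control of the form \eqref{feedback} then achieves $\E[e^{\rho\tau_l}|X_{T_{l+1}}|^p\mid\f_{T_l}]\le\frac12|X_{T_l}|^p$. There is no explosion, since $\mu((0,t))\to0$ as $t\to0$. We conclude by summing over $l$.
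\qed

\subsection{Switching diffusions and the Riccati equation}

Let $p=2$, let $W$ be a Brownian motion independent of the switching, and allow the controls to depend on $W$. We consider the state equation of \cite{CFGT} with regime-dependent coefficients:
\begin{equation}\label{diff}
dX_t=(A_{I_t}X_t+B_{I_t}u_t)\,dt+\sum_qC^q_{I_t}X_t\,dW^q_t .
\end{equation}

\begin{remark}{\em
Averaging $(X,u)$ over $W$ gives a solution of \eqref{state}, and by Jensen's inequality it does not increase the cost. So $V^c=0$ and $V^s=0$ remain necessary for the corresponding properties of \eqref{diff}.

If all $C^q_i$ vanish, our theorems describe two limits of the backward stochastic Riccati equation of \cite{CFGT}, whose solution $P$ gives the optimal cost as $\ip{P_0x}x$. First take drift matrices $A_i+(\rho/2)\Id$, running weight $\Id$ and terminal weight $0$. By weak compactness of the optimal controls, $P_0$ is bounded in the horizon, for all initial regimes, exactly when the system is stabilizable at rate $\rho$. This holds for all $\rho$ if and only if $V^s=0$. Next take drift matrices $A_i$, running weight $0$, terminal weight $N\,\Id$ and $T\le\min_j\sigma_j$. Then $\ip{P_0x}x/N$ decreases to $\inf_u\E_i|X_T|^2$ as $N\to\infty$, so the limit of $P_0/N$ has range $V_i^c$.}
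\end{remark}

Call regime $i$ of \eqref{diff} \emph{rapidly stabilizable} if for every $\lambda>0$ there are $F$ and a symmetric $P\ge\Id$ with
\begin{equation}\label{lyap}
(A_i+B_iF)'P+P(A_i+B_iF)+\sum_q(C_i^q)'PC_i^q\le-\lambda P .
\end{equation}
When the $C_i^q$ vanish, this is equivalent to controllability of $(A_i,B_i)$.

\begin{theorem}\label{th:diff}
Assume Hypothesis \ref{hyp}, with all transitions long and $i\notin J_i$ for all $i$. The following are equivalent.
\begin{enumerate}
\item Every system \eqref{diff}, in any dimension, whose regimes are rapidly stabilizable is mean-square stabilizable.
\item Every such system is mean-square stabilizable at every rate by a feedback $u_t=F_{I_{t-}}X_t$.
\item Every cycle of the transition graph contains an edge with $a_{ij}=\infty$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} Clearly 2 implies 1. Corollary \ref{cor:cycle}(2), with $r$ large, shows that 1 implies 3.

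Assume 3. We use a polynomial bound on the overshoot, obtained as in \cite[Section 2.3]{LW}. The infimum of $\operatorname{tr}P$ over the solutions of \eqref{lyap} is a finite semialgebraic function of $\lambda$. It is therefore smaller than $\lambda^M$, for some $M$ and all large $\lambda$ \cite[Section 2.6]{BCR}. Choose corresponding gains $F_i$. By It\^o's formula, conditionally on the switching, the second moment of $X_t$ is at most $\lambda^{M(l+1)}e^{-\lambda t}|x|^2$ on $[T_l,T_{l+1})$. So for $\lambda\ge\rho+1$,
$$\E_i\int_0^\infty e^{\rho t}|X_t|^2dt\le|x|^2\sum_l\lambda^{M(l+1)}\,\E_ie^{-(\lambda-\rho)T_l}\le|x|^2\sum_l\lambda^{M(l+1)}(\Gamma^l\mathbf 1)_i .$$
Here $\mathbf 1=(1,\dots,1)'$, and $\Gamma_{ij}=\int_0^\infty e^{-(\lambda-\rho)t}\uf_{ij}\,dt$ for $j\in J_i$, the other entries being zero.

The entries of $\Gamma$ are bounded, and those with $a_{ij}=\infty$ are $O(\lambda^{-N})$ for every $N$. Each path of $m$ edges contains a cycle, and hence an edge of this kind. Therefore $|\lambda^{Mm}\Gamma^m|<1$ for large $\lambda$, and the series converges. The gains are constant in each regime, so the control cost is finite as well.
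\qed

\end{document}
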